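# A note on the order of copositive representations of binary QPs under affine substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer's completely positive representation of an unconstrained binary quadratic problem (QP) in $n$ variables has order $2n+1$. The weak key condition of Bomze and Jarre reduces the order to $n+2$, but loses exactness. We show that no affine substitution of variables gives an exact representation of order $n+o(n)$, unless exponentially many inequalities are added. More precisely, there is a constant $c>0$ with the following property for all large $n$. Suppose the Boolean quadric polytope is the image, under a congruence $Z\mapsto RZR^\top$, of a set of completely positive matrices of order $N$ defined by any number of linear equations and fewer than $2^{cn}$ linear inequalities. Then $N\ge(1+c)n$. The original variables need not occur among the new ones.

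**Keywords** Copositive programming · Boolean quadric polytope · Extended formulations

## 1 Introduction and preliminaries

Burer [3] proved that the mixed-binary problem

$$(\mathrm P)\qquad \min\{x^\top Qx+2q^\top x:\ Ax=b,\ x\ge 0,\ x_j\in\{0,1\}\ (j\in B)\}$$

is equivalent to its completely positive relaxation (C) under a *key condition*: $Ax=b$ and $x\ge0$ must imply $x_j\le1$ for $j\in B$. For $n$ unconstrained binary variables this takes $n$ slack variables. The matrices then have order $2n+1$, or $2n$ after a simplification given in [3].

Bomze and Jarre [2] introduced a *weak key condition*, which asks only that the $x_j$, $j\in B$, be bounded. One slack variable enforces it, giving order $n+2$. They showed that it suffices to describe the closure of the lifted feasible set, but not to make (C) exact. In fact it does not even preserve infeasibility, contrary to a claim in [2, Sect. 1]. The equation $x_1+x_2=\frac32$ has no binary solution, whereas the average of the rank-one matrices generated by the two vectors $\frac14(4,\,3\pm\sqrt3,\,3\mp\sqrt3)^\top$ is feasible for (C).

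This note asks whether an order close to $n+2$ can be reached by other means. One might add a few nonlinear auxiliary variables, or discard $x$ and encode it differently. Counting does not exclude this. Burer spends two nonnegative variables per bit, but three pairwise complementary variables with sum one carry more than $\frac32$ bits. Moreover, vectors of length $n+O(\log n)$ already admit $2^n$ pairwise incomparable supports.

Let $\mathcal C_N^*$ be the cone of completely positive matrices of order $N$. For $x\in\{0,1\}^n$ put $\hat x=(1,x^\top)^\top$, and let

$$\mathrm{BQP}_n:=\operatorname{conv}\{\hat x\hat x^\top: x\in\{0,1\}^n\}$$

be the Boolean quadric polytope. We consider sets

$$K=\{Z\in\mathcal C_N^*:\ \mathcal A(Z,y)=b\ \text{ for some }y\in\mathbb R^r_+\},\tag{1}$$

where $\mathcal A$ is any linear map, together with a matrix $R\in\mathbb R^{(n+1)\times N}$. Thus $r$ counts the linear inequalities, and equations are free of charge. We call $(K,R)$ an *exact representation* if

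$$RKR^\top:=\{RZR^\top:Z\in K\}=\mathrm{BQP}_n .$$

This covers every exact reformulation of the following kind. One describes $\{0,1\}^n$ by linear and quadratic constraints in nonnegative variables $z$, one of which may be fixed to one, with $\hat x=Rz$. One then substitutes in the objective and replaces $zz^\top$ by $Z$. The definition is more general, since $K$ need not contain any matrix of rank one. We show that, for some absolute constant $c>0$ and all large $n$,

$$(K,R)\text{ exact}\quad\Longrightarrow\quad N\ge(1+c)n\ \text{ or }\ r\ge2^{cn}.\tag{2}$$

So in this model the least excess of the order over $n$ is $\Theta(n)$, as in Burer's construction. Our $c$ is very small, and we do not decide whether $2n$ is optimal.

Earlier work on smaller formulations aggregates constraints [1, 11], or studies the effect of slack variables on semidefinite and doubly nonnegative relaxations [8]. Exactness is explained through faces of $\mathcal C_N^*$ in [10]. Linear lifts of $\mathrm{BQP}_n$ have exponential size [5, 9], but for completely positive lifts we know of no published bound beyond $N\ge n+1$, which follows by comparing dimensions. We borrow the use of faces to bound conic lifts from [7], the idea of perturbing nonnegative factorizations from [4], and the treatment of inequalities by disjoint pairs from [5, 9].

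The main step is a rigidity statement, Proposition 2.3. On a large subset of the cube, an encoding of length $n+o(n)$ with mostly distinct supports must contain almost all original variables or their complements, up to scaling. Too few coordinates then remain to serve as slacks.

We now fix notation. Suppose that matrices $Z_x\in\mathcal C_N^*$ satisfy $RZ_xR^\top=\hat x\hat x^\top$ for all $x\in\{0,1\}^n$. For $G\subseteq\{0,1\}^n$, the smallest face of $\mathcal C_N^*$ containing all $Z_x$, $x\in G$, is

$$\operatorname{face}(G)=\Big\{Z\in\mathcal C_N^*:\ \sum_{x\in G}Z_x-\varepsilon Z\in\mathcal C_N^*\text{ for all small }\varepsilon>0\Big\}.$$

Like every face, it is the intersection of the cone with its own linear span. We call the family $(Z_x)$ *separating* if

$$Z_u\notin\operatorname{face}\big(\{x:(x_i,x_j)\ne(u_i,u_j)\}\big)\quad\text{for all }u\in\{0,1\}^n\text{ and }i\ne j.\tag{3}$$

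The proof of (2) uses four known results. Entropy $H$ is measured in bits.

* **Sauer [14].** A set $C\subseteq\{0,1\}^n$ *shatters* $J$ if its projection onto the coordinates in $J$ is all of $\{0,1\}^J$. If $C$ shatters no set of more than $k$ indices, then $|C|\le\sum_{l\le k}\binom nl$.
* **Marton [12].** A random vector of $m$ bits with entropy at least $m-\eta$ can be coupled with a uniform one so that their expected Hamming distance is at most $\sqrt{m\eta}$.
* **Friedgut, Kalai and Naor [6].** Let $\xi$ be uniform on $\{\pm1\}^n$, let $f$ be a $\pm1$-valued function of $\xi$, and let $\ell$ be an affine function of $\xi$. Then some $g\in\{\pm1,\pm\xi_1,\dots,\pm\xi_n\}$ satisfies $\|f-g\|\le C_0\|f-\ell\|$ in $L^2$, where $C_0$ is an absolute constant.
* **Kaibel and Weltge [9, proof of Theorem 1].** Consider a collection of pairs $(T,w)$ of disjoint subsets of an $m$-element set. If $|T\cap w'|\ne1$ for all members $(T,w)$ and $(T',w')$, then there are at most $2^m$ members.

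## 2 The results

We begin with a way to find additional directions in a face.

**Proposition 2.1** *Let $\Phi$ be a face of $\mathcal C_N^*$, and let $U$ be a nonnegative matrix whose columns $z_0,\dots,z_m$ satisfy $z_lz_l^\top\in\Phi$. Let $d=U\alpha$. If $\operatorname{supp}d\subseteq\operatorname{supp}z_0$ and $U-\varepsilon d\alpha^\top\ge0$ for all small $\varepsilon>0$, then $dd^\top\in\operatorname{span}\Phi$.*

*Proof* For small $\varepsilon>0$ put $U_\varepsilon=U-\varepsilon d\alpha^\top$ and $\gamma=2\varepsilon-\varepsilon^2\|\alpha\|^2>0$. Then $U_\varepsilon U_\varepsilon^\top=UU^\top-\gamma dd^\top$, so

$$UU^\top+z_0z_0^\top=U_\varepsilon U_\varepsilon^\top+\frac12\sum_\pm(z_0\pm\sqrt\gamma\,d)(z_0\pm\sqrt\gamma\,d)^\top .$$

The left side lies in $\Phi$, and all terms on the right are completely positive. Hence the last term, which equals $z_0z_0^\top+\gamma dd^\top$, lies in $\Phi$. □

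If $N$ is close to $n$, there is little room for such directions. For $u\in\{0,1\}^n$ and $J\subseteq\{1,\dots,n\}$, let $G(u,J)$ be the set of binary vectors that differ from $u$ in at most one position of $J$. The vector $(|x_j-u_j|)_{j\in J}$ is a linear function of $\hat x$. Composing this function with $R$ gives a matrix $L=L(u,J)\in\mathbb R^{J\times N}$.

**Proposition 2.2** *Let $(Z_x)$ be separating. If $D\subseteq\mathbb R^N$ is a subspace with $dd^\top\in\operatorname{span}\operatorname{face}(G(u,J))$ for all $d\in D$, then*

$$(\dim LD)^2\le N(N+1)-n(n-1).\tag{4}$$

*Proof* Put $G=G(u,J)$, $\mathcal V=\operatorname{span}\operatorname{face}(G)$, $m=|J|$ and $k=\dim LD$. For a pair $e\subseteq J$, obtain $u^e$ from $u$ by changing both positions in $e$. The set of vectors that do not agree with $u^e$ on $e$ contains $G$ and all other $u^{e'}$. By (3), the matrices $Z_{u^e}$ are therefore linearly independent modulo $\mathcal V$. Thus

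$$\dim\mathcal V\le\binom{N+1}2-\binom m2 .$$

For a lower bound, let $\psi(Z)$ be the off-diagonal part of $LZL^\top$. The matrices $(Ld)(Ld)^\top$, $d\in D$, span a space of dimension $\binom{k+1}2$, so $\dim\psi(\mathcal V)\ge\binom{k+1}2-m$.

On the other hand, $\psi(Z_x)=0$ for $x\in G$. The set $G$ contains the $1+\binom{n+1}2-\binom m2$ vectors obtained from $u$ by changing no position, one position, or two positions not both in $J$. Their matrices $\hat x\hat x^\top$ are linearly independent, because evaluating the multilinear monomials of degree at most two in the $|x_j-u_j|$ gives a triangular system. Hence their matrices $Z_x$ are independent too, and

$$\dim\mathcal V\ge\binom{k+1}2-m+\binom{n+1}2-\binom m2 .$$

Comparing the two bounds and using $m\le n$ gives (4). □

The next two proofs concern sequences of instances with $n\to\infty$. We call a subset of $\{0,1\}^n$ *large* if it has at least $2^{n-o(n)}$ elements. We will repeatedly use the following pigeonhole principle.

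(∗) *Assign to each point of a large set a subset of a ground set of size $O(n)$. If the average size of these subsets is $o(n)$, then the assignment is constant, with a value of size $o(n)$, on some large subset.*

Indeed, at least half of the points receive a subset of at most twice the average size, and there are only $2^{o(n)}$ such subsets.

**Proposition 2.3** *Let $N=n+o(n)$, and let $F_0\subseteq\{0,1\}^n$ have at least $2^{n-1}$ elements. For $x\in F_0$ let $z(x)\in\mathbb R^N_+$ satisfy $Rz(x)=\hat x$. Assume that no support is shared by more than $2^{o(n)}$ of these vectors. Then there are a large set $F\subseteq F_0$ and a matching of $n-o(n)$ coordinates $i$ with distinct indices $j(i)$ such that, on $F$, each matched $z_i$ is a fixed positive multiple of $x_{j(i)}$ or of $1-x_{j(i)}$.*

*Proof* Write $S_x=\operatorname{supp}z(x)$. We pass to large subsets in three steps.

*Step 1: coordinates that vanish somewhere become affine.* Regard $z_1,\dots,z_N$ as functions on $F_0$. Their span contains the space $\mathrm{Aff}$ of affine functions on $F_0$. An affine subspace of dimension $k$ contains at most $2^k$ binary vectors, so $\dim\mathrm{Aff}\ge n$. Modulo $\mathrm{Aff}$, the $z_i$ therefore span a space of dimension at most $N-n=o(n)$.

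For each $x$ choose a set $E_x$ of at most $N-n$ indices outside $S_x$ whose functions span, modulo $\mathrm{Aff}$, all $z_i$ with $i\notin S_x$. By (∗), $E_x=E$ is constant on a large set $F_1$. Put

$$I=\{i:\ z_i\in\mathrm{Aff}+\operatorname{span}\{z_l:l\in E\}\}.$$

The functions $z_l$, $l\in E$, vanish on $F_1$. So on $F_1$ each $z_i$ with $i\in I$ agrees with an affine function. By the choice of $E_x$, each $z_i$ with $i\notin I$ is positive throughout $F_1$.

*Step 2: most coordinates take only two values.* Take a uniform binary vector. By Marton's inequality, couple it with a uniform point $x\in F_1$, and couple its complement with a uniform point $x'\in F_1$, both at expected distance $o(n)$. Then $x$ and $x'$ agree in $o(n)$ positions on average. This remains true if $x'$ is replaced by a point of $F_1$ farthest from $x$.

The set $\{(j,x_j):x_j=x'_j\}$ determines $x+x'$. By (∗), there is a vector $s$ such that

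$$F_2=\{x\in F_1:\ s-x\in F_1\}$$

is large. By Step 1 there are constants $h_i\ge0$ with

$$z_i(x)+z_i(s-x)=h_i\qquad(i\in I,\ x\in F_2).\tag{5}$$

Let $M_0=\{i\in I:h_i>0\}$. The supports $S_x$, $x\in F_2$, coincide outside $M_0$. The assumption on supports gives $|F_2|\le2^{|M_0|+o(n)}$, so $|M_0|=N-o(n)$.

At most $2^Ne^{-2\delta^2N}$ supports have more than $(\frac12+\delta)N$ elements. If $\delta\to0$ slowly enough, they account for at most a quarter of $F_2$. So for at least half of the points $x\in F_2$, both $S_x$ and $S_{s-x}$ have at most $(\frac12+\delta)N$ elements. Their union contains $M_0$ by (5), and hence

$$|S_x\cap S_{s-x}|\le N+2\delta N-|M_0|=o(n).$$

By (∗), this intersection is constant on a large set $F_3\subseteq F_2$. Remove it from $M_0$ to obtain a set $M$ of size $N-o(n)$. Then (5) gives $z_i(x)\in\{0,h_i\}$ for all $i\in M$ and $x\in F_3$.

*Step 3: most coordinates depend on one variable.* Let $x$ be uniform on $F_3$, and consider the random signs

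$$v_j=2x_j-1\quad(1\le j\le n),\qquad \tau_i=2z_i(x)/h_i-1\quad(i\in M).$$

We have $H(v)\ge n-o(n)$. A value of $\tau$ is compatible with at most $2^{N-|M|}$ supports, hence with $2^{o(n)}$ points. So also $H(\tau)\ge|M|-o(n)$. Marton's inequality yields uniform sign vectors $\xi$ and $\zeta$, defined on a common finite probability space with $x$, such that in $L^2$

$$\sum_j\|v_j-\xi_j\|^2=o(n),\qquad\sum_{i\in M}\|\tau_i-\zeta_i\|^2=o(n).\tag{6}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\operatorname{span}\{1,v_1,\dots,v_n\}$ and $\operatorname{span}\{1,\xi_1,\dots,\xi_n\}$. The second system is orthonormal, so the Frobenius norm satisfies

$$\|\Pi-\Pi'\|_{\mathrm F}^2\le2(n+1)-2\operatorname{tr}(\Pi\Pi')=2\sum_j\|\xi_j-\Pi\xi_j\|^2\le2\sum_j\|\xi_j-v_j\|^2=o(n).$$

By Step 1, $\Pi\tau_i=\tau_i$, and hence $\|\zeta_i-\Pi\zeta_i\|\le\|\zeta_i-\tau_i\|$. As the $\zeta_i$ are orthonormal,

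$$\sum_{i\in M}\|\zeta_i-\Pi'\zeta_i\|^2\le2\sum_{i\in M}\|\zeta_i-\tau_i\|^2+2\|\Pi-\Pi'\|_{\mathrm F}^2=o(n).$$

Now $\Pi'\zeta_i$ is an affine function of $\xi$. Its sign, taken as $+1$ at zero, is pointwise at least as close to it as $\zeta_i$ is. Applying the theorem of Friedgut, Kalai and Naor to this sign gives $g_i\in\{\pm1,\pm\xi_1,\dots,\pm\xi_n\}$ with $\|\zeta_i-g_i\|\le(C_0+2)\|\zeta_i-\Pi'\zeta_i\|$. Thus

$$\sum_{i\in M}\|\zeta_i-g_i\|^2=o(n).\tag{7}$$

Discard the $o(n)$ indices with $\|\zeta_i-g_i\|\ge\frac12$. We have $\|\zeta_i\pm1\|=\|\zeta_i\pm\zeta_{i'}\|=\sqrt2$ for $i\ne i'$. So the remaining $g_i$ have the form $\sigma_i\xi_{j(i)}$, with signs $\sigma_i$ and distinct indices $j(i)$.

By (6) and (7), the sum of $\|\tau_i-\sigma_iv_{j(i)}\|^2$ over these indices is $o(n)$. In other words, the set $\{i:\tau_i\ne\sigma_iv_{j(i)}\}$ has average size $o(n)$. By (∗) it is constant on a large set $F\subseteq F_3$. Discarding it leaves the required matching. □

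**Proposition 2.4** *There is a constant $c_0>0$ such that, for all large $n$, every separating family has order $N\ge(1+c_0)n$.*

*Proof* We have $N\ge n+1$, since $R$ has rank $n+1$. If the assertion fails, there is a sequence of separating families with $n\to\infty$ and $N=n+o(n)$. The right side of (4) is then $o(n^2)$.

Write $Z_x$ as a sum of matrices $zz^\top$ with $z\ge0$. As $RZ_xR^\top=\hat x\hat x^\top$, each $Rz$ is a multiple of $\hat x$, and at least one is nonzero. Rescaling that summand gives $z(x)\ge0$ with $Rz(x)=\pm\hat x$, and $z(x)z(x)^\top\in\operatorname{face}(G)$ whenever $x\in G$. After replacing $R$ by $-R$ if necessary, the plus sign holds on a set $F_0$ of at least $2^{n-1}$ points.

We first verify the assumption on supports in Proposition 2.3. Suppose that the vectors $z(x)$, $x\in C\subseteq F_0$, have the same support, and that $C$ shatters $J$. Choose $u\in C$. For each $j\in J$ choose $x^j\in C$ that differs from $u$, within $J$, exactly at $j$. All these points lie in $G(u,J)$. Let $U$ have the columns $z(u)$ and $z(x^j)$, $j\in J$. Each row of $U$ is positive or zero, so Proposition 2.1 applies to every vector in the range $D$ of $U$. The vectors $Lz(x^j)$ are the unit vectors of $\mathbb R^J$, so (4) gives $|J|=o(n)$. By Sauer's lemma, $|C|\le2^{o(n)}$.

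Now let $F$ be given by Proposition 2.3. Property (3) is preserved if we permute or complement binary variables, and if we permute or positively rescale coordinates of $\mathbb R^N$. We may therefore assume that, for some $p=n-o(n)$,

$$z_j(x)=x_j\qquad(1\le j\le p,\ x\in F).\tag{8}$$

We may also assume that every $x\in F$ has at least $0.49p$ ones in its first $p$ positions, since only $2^{n-\Omega(n)}$ binary vectors have fewer.

Next we find a point with many neighbours in a projection of $F$. Let $x$ be uniform on $F$. Let $\eta_k$ be the average of $H(x_j\mid x_{W\setminus\{j\}})$ over all $(k+1)$-element sets $W\subseteq\{1,\dots,p\}$ and all $j\in W$. Then $1\ge\eta_0\ge\dots\ge\eta_{p-1}$, and the chain rule gives

$$\sum_{k=0}^{p-1}\eta_k=H(x_1,\dots,x_p)\ge p-o(n).$$

For $k=\lfloor0.9p\rfloor$ we obtain $(p-k)(1-\eta_k)=o(n)$, so $\eta_k=1-o(1)$.

Call $j\in W$ *fixed at* $u\in F$ if no point of $F$ differs from $u$, within $W$, exactly at $j$. In that case $x_j$ is determined by $x_{W\setminus\{j\}}=u_{W\setminus\{j\}}$. The probability that $j$ is fixed at $x$ is therefore at most $1-H(x_j\mid x_{W\setminus\{j\}})$. Hence there are $u\in F$ and $W$ with $|W|\ge0.9p$ such that only $o(n)$ indices of $W$ are fixed at $u$. Put

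$$J=\{j\in W:\ u_j=1,\ j\text{ is not fixed at }u\}.$$

Then $|J|\ge0.39n-o(n)$. For $j\in J$ choose $x^j\in F$ that differs from $u$, within $W$, exactly at $j$. Again $u$ and all $x^j$ lie in $G(u,J)$.

For $\beta\in\mathbb R^J$ let

$$d(\beta)=\sum_{j\in J}\beta_j\big(z(u)-z(x^j)\big),$$

and let $D$ consist of those vectors $d(\beta)$ that vanish outside $W$. Since $Ld(\beta)=-\beta$,

$$\dim LD\ge|J|-(N-|W|)\ge0.29n-o(n).\tag{9}$$

Take $d=d(\beta)\in D$. By (8), $d$ equals $\beta$ on $J$ and is zero elsewhere, so $\operatorname{supp}d\subseteq\operatorname{supp}z(u)$. Let $U$ have the columns $z(u)$ and $z(x^j)$, $j\in J$. Then $d=U\alpha$ with $\alpha=(\sum_j\beta_j,\,-\beta)$.

The perturbation $U-\varepsilon d\alpha^\top$ changes only rows in $J$. By (8), the only zero of $U$ in row $j\in J$ is in the column $z(x^j)$, and it becomes $\varepsilon\beta_j^2\ge0$. Proposition 2.1 thus gives $dd^\top\in\operatorname{span}\operatorname{face}(G(u,J))$ for all $d\in D$. Now (9) contradicts (4). □

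We can now prove (2). When $r=0$, the bound already follows from the McCormick inequalities. These are the linearizations of $x_ix_j\ge0$, $x_i(1-x_j)\ge0$ and $(1-x_i)(1-x_j)\ge0$ for $i\ne j$.

**Theorem 2.1** *There is a constant $c>0$ such that the following holds for all large $n$, all sets $K$ of the form (1) with $N<(1+c)n$, and all $R\in\mathbb R^{(n+1)\times N}$.*

*(a) If $r=0$ and $RKR^\top\supseteq\mathrm{BQP}_n$, then some matrix in $RKR^\top$ violates a McCormick inequality.*

*(b) If $RKR^\top=\mathrm{BQP}_n$, then $r\ge2^{cn}$.*

*Proof* Choose $\delta>0$ and $c>0$ with $1+c\le(1+c_0)(1-\delta)$ and $c<\delta\log_2\frac32$. For every binary $x$ fix a pair $(Z_x,y_x)$ that is feasible in (1) and satisfies $RZ_xR^\top=\hat x\hat x^\top$.

Both parts rest on one observation. Let $f$ be a quadratic function that is nonnegative on $\{0,1\}^n$, and let $G_f\neq\emptyset$ be its set of binary zeros. Suppose that $f(u)>0$ and $Z_u\in\operatorname{face}(G_f)$. For small $\varepsilon>0$ consider the affine combination

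$$(Z,y)=\frac1{|G_f|-\varepsilon}\Big(\sum_{x\in G_f}(Z_x,y_x)-\varepsilon(Z_u,y_u)\Big).\tag{10}$$

It satisfies the equations in (1), and $Z\in\mathcal C_N^*$. However, the linearization of $f$ is negative at $RZR^\top$.

(a) By Proposition 2.4, condition (3) fails for some $u,i,j$. Apply (10) to the indicator function $f$ of $(x_i,x_j)=(u_i,u_j)$. Since $r=0$, we have $Z\in K$, and $RZR^\top$ violates the corresponding McCormick inequality.

(b) Let $m=\lfloor\delta n\rfloor$, so that $N<(1+c_0)(n-m)$. Identify an assignment of the last $m$ variables with its set $w$ of ones. For each $w$, apply Proposition 2.4 to the subcube with this assignment, using the first $n-m+1$ rows of $R$. We obtain a point $u^w$ of the subcube and indices $i<j\le n-m$ such that

$$Z_{u^w}\in\operatorname{face}(G_w),$$

where $G_w$ consists of the points of the subcube with $(x_i,x_j)\ne(u^w_i,u^w_j)$. Call $(i,j,u^w_i,u^w_j)$ the *type* of $w$. There are at most $2n^2$ types.

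For a set $T$ of the last $m$ indices that is disjoint from $w$, define

$$g(x)=2-|x_i-u^w_i|-|x_j-u^w_j|-\sum_{l\in T}x_l,\qquad f=g(g-1).$$

On the cube, $g$ is affine and integer-valued, so $f$ is quadratic and nonnegative. It depends only on $T$ and the type of $w$. Moreover $G_w\subseteq G_f$ and $f(u^w)=2$.

By exactness, the vector $y$ in (10), with $u=u^w$, has a negative entry for every small $\varepsilon>0$. Hence there is an index $k\le r$ with

$$(y_{u^w})_k>0\qquad\text{and}\qquad(y_x)_k=0\ \text{ for all }x\in G_f.\tag{11}$$

Label the pair $(T,w)$ by this index and the type of $w$.

Suppose that $(T,w)$ and $(T',w')$ have the same label and that $|T\cap w'|=1$. The function $g$ belonging to $(T,w)$ then satisfies $g(u^{w'})=1$, so $u^{w'}\in G_f$. Thus $(y_{u^{w'}})_k=0$ by (11) for $(T,w)$, which contradicts (11) for $(T',w')$.

By the result of Kaibel and Weltge, each label therefore occurs on at most $2^m$ of the $3^m$ disjoint pairs. It follows that $2n^2r\ge(3/2)^m$, and so $r\ge2^{cn}$ for large $n$. □

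A much better constant is available if exactness is to come from Burer's theorem itself. Suppose that a problem (P) in $p$ variables satisfies the key condition, and that an affine map sends its feasible set onto $\{0,1\}^n$. By the key condition, the feasible set is a union of faces of the polyhedron defined by the linear constraints. Each of these faces contains a vertex and, being convex, is mapped to a single point. So the polyhedron has dimension $d\ge n$ and at least $2^n$ vertices. One further inequality turns it into a polytope with at most $p+1$ facets that keeps these vertices. McMullen's upper bound theorem [13] gives

$$2^n\le\binom{p+1-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{p-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}\le2^{\,p+1-n/2}.$$

Hence the order $p+1$ of (C) is at least $3n/2$. We do not know whether order $2n-o(n)$ is necessary, even in this special case. We also leave open whether (2) remains true when the congruence $Z\mapsto RZR^\top$ is replaced by an arbitrary linear map.
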